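\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, hyperref, fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nor}{\mathcal N}
\newcommand{\law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\LCD}{\mathrm{LCD}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Gaussian comparison in the Littlewood--Offord problem for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We bound the small ball probabilities of a sum $\sum_k\delta_ka_k$ with i.i.d.\ coefficients, in an $n$-dimensional quasi-normed space, by those of the Gaussian sum $\sum_kg_ka_k$. Under the Diophantine hypothesis of Friedland, Giladi and Gu\'edon, the volume of the ball in their estimate is replaced by its Gaussian measure. The loss exponential in $n$ is replaced by $C\exp(Cne^{-cR^2/n})$, where $R=\min(\alpha,\LCD_{\alpha,\gamma})$. The constants depend on $\gamma$, on the quasi-norm constant and on the law of the coefficients. When $R^2$ exceeds a large multiple of $n\log(2n)$, the estimate is dimension-free, and its Gaussian term is optimal for every quasi-norm up to a constant factor in the radius.
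\end{abstract}

\maketitle

\section{Introduction}

Let $\|\cdot\|$ be a quasi-norm on $\R^n$ with unit ball $K$, so that $\|x+y\|\le C_K(\|x\|+\|y\|)$ for some $C_K\ge1$. We look for upper bounds on
\begin{align} \label{def x}
\p\big(\|X-x\|\le t\big), \qquad X=\sum_{k=1}^N\delta_ka_k ,
\end{align}
where $a_1,\dots,a_N\in\R^n$ are fixed and $\delta_1,\dots,\delta_N$ are independent copies of a real random variable $\delta$.

When $\delta$ is Gaussian, this is a geometric question. For example, Lata{\l}a and Oleszkiewicz \cite{LO05} proved that a symmetric convex body $K$ with inradius $\omega$ and $\gamma_n(K)\le1/2$ satisfies
\begin{align} \label{lat ole}
\gamma_n(sK)\le(2s)^{\omega^2/4}\gamma_n(K), \qquad 0\le s\le1 .
\end{align}
Further estimates are given in \cite{KV07, PTV19}. Mourtada \cite{Mou26} has recently characterized Gaussian small ball probabilities for all norms, up to constants in the radius and in the exponent. These results involve an effective dimension of $K$, which may be much smaller than $n$.

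For general $\delta$, the arithmetic of the vectors $a_k$ matters as well. Let $A$ be the $N\times n$ matrix with rows $a_k$. For $\alpha>0$ and $\gamma\in(0,1)$, its least common denominator is
\begin{align} \label{def lcd}
\LCD_{\alpha,\gamma}(A)=\inf\big\{|\theta|_2 : \theta\in\R^n,\ d_2(A\theta,\Z^N)<\min(\gamma|A\theta|_2,\alpha)\big\}.
\end{align}
Diophantine bounds for Euclidean balls were obtained by Friedland and Sodin \cite{FS07} and by Rudelson and Vershynin \cite{RV09}. Friedland, Giladi and Gu\'edon extended them to quasi-norms. We quote their result with an unspecified absolute constant $C\ge1$.

\begin{thm}[{\cite[Theorem 3.1]{FGG16}}] \label{thm fgg}
Suppose that $\sup_y\p(|\delta-y|\le1)\le1-b$, and that $|A\theta|_2\ge|\theta|_2$ for all $\theta$. Then for $t\ge\sqrt n/\LCD_{\alpha,\gamma}(A)$,
\begin{align} \label{fgg}
\p\big(\|X\|\le t\big)\le(CC_K)^n\frac{|K|}{\gamma_n(K)}\left(\Big(\frac t{\gamma\sqrt b}\Big)^n+e^{-b\alpha^2}\right).
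\end{align}
\end{thm}

In the Euclidean case, Eliseeva \cite{Eli13} obtained a bound with the factor $\det(A^TA)^{-1/2}$ in the first term and with a truncated second moment in place of $b$. Rudelson and Vershynin \cite[Theorem 7.5]{RV16} removed the additive term by using a logarithmic version of \eqref{def lcd}; see also \cite{Rud23}. Inverse theorems for quasi-norms appear in \cite{FGG15}.

All these Littlewood--Offord bounds rest on Esseen type inequalities. Their main term is a volume, multiplied by a factor exponential in $n$, so they do not detect the effective dimension. For instance, \eqref{fgg} gives no information on $\p(|X|_\infty\le u)$ for any $u\ge1$, although the Gaussian measure of this cube is very small up to $u=c\sqrt{\log n}$.

We show that the Gaussian estimates carry over to $X$. Let $g_1,\dots,g_N$ be independent standard Gaussian variables, and put
\[
\Gamma=\sum_{k=1}^Ng_ka_k, \qquad R=\min\big(\alpha,\LCD_{\alpha,\gamma}(A)\big).
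\]
Under the assumptions of Theorem \ref{thm fgg}, we prove in Section \ref{sec lo}, Theorem \ref{thm lo}, that
\begin{align} \label{intro main}
\p\big(\|X-x\|\le t\big)\le\frac{\Theta}{\gamma_n(K)}\left(\p\Big(\|\Gamma\|\le\frac{500\,C_K^6\,t}{\gamma\sqrt b}\Big)+\min(1,|K|)\,e^{-b\alpha^2}\right),
\end{align}
where $\Theta=12\,(2C_K)^{7n\exp(-cR^2/n)}$. The constant $c>0$ depends only on $b$, $\gamma$, $C_K$ and one quantile of the symmetrization of $\delta$.

Bounding the density of $\Gamma$ by its maximum gives back \eqref{fgg}, with the determinant factor and with a larger power of $2C_K$. The new information is of two kinds. The volume is replaced by a Gaussian probability, and $\Theta$ decreases rapidly as $R^2/n$ grows. In particular,
\[
\Theta\le13 \qquad\text{if}\qquad R^2\ge C_0\,n\log(2n),
\]
where $C_0$ depends on the same parameters as $c$. Since $|K|/\gamma_n(K)\ge(2\pi)^{n/2}$, the bound \eqref{fgg} is trivial unless $R^2$ is at least of order $n$. Thus the dimension-free estimate costs one logarithm in the hypothesis. We do not know whether this logarithm is necessary.

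In Section \ref{sec cons} we work in the dimension-free range. We show that the Gaussian term in \eqref{intro main} is optimal for each $K$, up to the constant in the radius, and we transfer \eqref{lat ole} and the estimate for the cube to $X$. We also remove the additive term under the logarithmic condition of \cite{RV16}.

The main step is Theorem \ref{thm comp} in Section \ref{sec comp}, which involves no arithmetic. We add a small Gaussian vector to a Rademacher sum and show that the result has a Gaussian convolution factor of twice the variance, up to an exponentially small error. The other factor is a signed measure whose total variation we control. In Section \ref{sec lo}, the Diophantine condition allows us to divide out the Gaussian vector that was added.

\smallskip

\noindent{\bf Notation.} Quasi-norms are assumed to be continuous, and we put $\Lambda=2C_K$, so that $K+K\subseteq\Lambda K$. We write $|\cdot|_2$ and $d_2$ for the Euclidean norm and distance, $|S|$ for volume, and $\gamma_n$ for the law of a standard Gaussian vector $G$ in $\R^n$. The centered Gaussian measure with covariance $\Sigma$ is $\Nor(\Sigma)$. A random vector $Y$ has law $\law(Y)$ and characteristic function $\phi_Y$. A finite signed measure $\nu$ has total variation $\|\nu\|_\TV=|\nu|(\R^n)$ and Fourier transform $\hat\nu(\theta)=\int e^{i\langle\theta,y\rangle}d\nu(y)$. The variables $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Symmetric matrices are ordered as quadratic forms. The letters $C,c_0$ denote positive absolute constants from now on; the dependence of other constants is stated.

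\section{Gaussian components of Rademacher sums} \label{sec comp}

Let $v_1,\dots,v_N\in\R^n$, let $m>0$ and let $0<\kappa\le1$. We call these vectors \emph{$(m,\kappa)$-spanning} if
\begin{align} \label{def span}
\sum_{k=1}^Nv_kv_k^T\le I \qquad\text{and}\qquad \sum_{k\notin J}v_kv_k^T\ge\kappa I \quad\text{whenever } \operatorname{card}(J)\le m .
\end{align}

\begin{thm} \label{thm comp}
Let $H\ge1$, and let $v_1,\dots,v_N$ be $(m,\kappa)$-spanning with $m\ge CH^2\kappa^{-4}n$. Put $Y=\sum_k\varepsilon_kv_k$. Then there are signed measures $\nu$ and $\zeta$ such that
\begin{align} \label{decomp}
\law(Y)*\Nor\big(\tfrac\kappa4I\big)=\Nor\big(\tfrac\kappa2I\big)*\nu+\zeta ,
\end{align}
\[
\|\nu\|_\TV\le\exp\Big(ne^{-c_0\kappa^2m/(Hn)}\Big), \qquad \|\zeta\|_\TV\le e^{-Hn}.
\]
In particular, for every $\theta\in\R^n$,
\begin{align} \label{decomp fourier}
\Big|\phi_Y(\theta)-e^{-\kappa|\theta|_2^2/8}\,\hat\nu(\theta)\Big|\le e^{-Hn}e^{\kappa|\theta|_2^2/8}.
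\end{align}
\end{thm}

We add the summands to an auxiliary Gaussian vector one at a time, using a one-dimensional identity at each step. This pattern comes from the Gaussian fixed point walk of Liu, Sah and Sawhney \cite{LSS21}. There the steps depend on the Gaussian vector and preserve its law. Here they are independent of it, and we need its covariance to grow. The identity we use is the following.

\begin{lem}[Exchanging a sign for variance] \label{lem one step}
Let $0<q\le1/2$ and $s\ge1/q$. Then on the real line,
\[
\law(\varepsilon)*\Nor(s)=\Big(1-\frac qs\Big)\Nor(s+1-q)+w_s, \qquad \|w_s\|_\TV\le\frac qs+4e^{-qs}.
\]
\end{lem}

\begin{proof}
The identity defines $w_s$, whose total mass is $q/s$. Put $a=1-q$. At the point $su$, the logarithm of the ratio of the densities of $\law(\varepsilon)*\Nor(s)$ and $\Nor(s+a)$ equals
\[
\frac12\log\Big(1+\frac as\Big)-\frac1{2s}+\log\cosh u-\frac{as\,u^2}{2(s+a)} .
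\]
We have $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $\log\cosh u\ge u^2/2-u^4/12$. So this expression is at least
\[
-\frac q{2s}-\frac1{4s^2}+\frac{qu^2}2-\frac{u^4}{12},
\]
which is at least $-q/s$ when $u^2\le6q$. As $e^{-q/s}\ge1-q/s$, the measure $w_s$ is nonnegative on $[-s\sqrt{6q},s\sqrt{6q}]$. Outside this interval, $w_s\ge-\Nor(s+a)$. Hence the negative part of $w_s$ has mass at most
\[
2\exp\Big(-\frac{3qs^2}{s+a}\Big)\le2e^{-qs}.
\]
The total variation is the total mass plus twice the mass of the negative part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm comp}]
We may discard the vectors $v_k$ that are zero. Set
\[
\beta=\frac\kappa8, \qquad q=\frac\beta{40}, \qquad L=\frac{\beta m}{4Hn}, \qquad \rho=\frac{2L}q\,e^{-qL/2}.
\]
If $C$ is large enough, then $qL\ge128H/q^2$. In particular $L\ge2/q$. Since $ye^{-y/4}\le32/y$ for $y>0$, we also get
\begin{align} \label{rho small}
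2H\rho=\frac{4H}{q^2}\,qL\,e^{-qL/2}\le e^{-qL/4}\le1 .
\end{align}

\smallskip
\noindent{\bf Step 1: A tree of decompositions.}
We construct a finite tree of depth $N$. Each node carries a triple $(\Sigma,V,\mu)$, where $\Sigma$ is positive definite, $V$ is positive semidefinite and $\mu$ is a signed measure. Write $T_k=\beta I+\beta\sum_{j\le k}v_jv_j^T$. The nodes at depth $k$ will satisfy $\Sigma\le T_k$ and
\begin{align} \label{invariant}
\law\Big(\sum_{j\le k}\varepsilon_jv_j\Big)*\Nor(T_k)=\sum_{\text{nodes at depth }k}\Nor(\Sigma+V)*\mu .
\end{align}
At the root, $\Sigma=\beta I$, $V=0$, and $\mu$ is the unit mass at the origin.

To pass from depth $k-1$ to depth $k$, put $v=v_k$ and convolve each term with $\law(\varepsilon v)*\Nor(\beta vv^T)$. At a given node, let $\ell=\langle\Sigma^{-1}v,v\rangle$. If $\ell>1/L$, the node has the single child
\[
\text{\emph{skip}:}\qquad \big(\Sigma+\beta vv^T,\ V,\ \mu*\law(\varepsilon v)\big).
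\]
If $\ell\le1/L$, put $s=1/(2\ell)\ge L/2\ge1/q$. Then $\Sigma-svv^T\ge\Sigma/2$, so
\[
\Nor(\Sigma)=\Nor(\Sigma-svv^T)*\Nor(svv^T).
\]
Apply Lemma \ref{lem one step} along the line $\R v$, and let $w_s^v$ be the image of $w_s$ under $y\mapsto yv$. This gives two children:
\begin{align*}
\text{\emph{success}:}&\qquad \big(\Sigma+\beta vv^T,\ V+(1-q)vv^T,\ (1-2q\ell)\mu\big),\\
\text{\emph{failure}:}&\qquad \big(\Sigma-svv^T+\beta vv^T,\ V,\ \mu*w_s^v\big).
\end{align*}
In both cases, \eqref{invariant} and the inequalities $0<\Sigma\le T_k$ are preserved. Since $se^{-qs}$ decreases for $s\ge1/q$, we have
\begin{align} \label{fail weight}
\|w_s^v\|_\TV\le\frac qs\Big(1+\frac{4s}qe^{-qs}\Big)\le2q\ell(1+\rho).
\end{align}

\smallskip
\noindent{\bf Step 2: A determinant bound.}
We use the standard log-determinant potential. Fix a path from the root to a leaf. Let $f$ be its number of failures, let $\ell_k$ be the value of $\ell$ at step $k$, and put $\bar\ell_k=\min(\ell_k,1/L)$.

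A skip or a success multiplies $\det\Sigma$ by $1+\beta\ell_k$. A failure multiplies it by $\frac12+\beta\ell_k\ge\frac12(1+\beta\ell_k)$. Initially $\Sigma=\beta I$, and at the leaf $\Sigma\le T_N\le2\beta I$. Therefore $\prod_k(1+\beta\ell_k)\le2^{n+f}$. As $1+y\ge2^y$ on $[0,1]$, it follows that
\begin{align} \label{potential}
\beta\sum_{k=1}^N\bar\ell_k\le n+f .
\end{align}
In particular, the path has at most $L(n+f)/\beta$ skips.

\smallskip
\noindent{\bf Step 3: The number of failures.}
Choose a path at random, taking the failure child with probability $2q\ell$ at each branching. By \eqref{fail weight}, at every leaf $\|\mu\|_\TV$ is at most $(1+\rho)^f$ times the probability of that leaf.

Let $f_k$ count the failures in the first $k$ steps. At a branching,
\[
1+(e^3-1)\,2q\ell\le1+\beta\ell\le e^{\beta\ell},
\]
so $\exp(3f_k-\beta\sum_{j\le k}\bar\ell_j)$ is a supermartingale. Together with \eqref{potential}, this gives $\E e^{2f}\le e^n$.

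Call a leaf \emph{good} if $f\le2Hn$, and \emph{bad} otherwise. Using \eqref{rho small}, we obtain
\begin{align} \label{bad leaves}
\sum_{\text{bad}}\|\mu\|_\TV&\le\E\, e^f\one_{\{f>2Hn\}}\le e^{n-2Hn}\le e^{-Hn},\\
\label{good leaves}
\sum_{\text{good}}\|\mu\|_\TV&\le e^{2Hn\rho}\le\exp\big(ne^{-qL/4}\big).
\end{align}

\smallskip
\noindent{\bf Step 4: The Gaussian factor.}
On the path to a good leaf, the number of skips and failures is at most
\[
\frac{3LHn}\beta+2Hn\le\frac{4LHn}\beta=m .
\]
By \eqref{def span}, such a leaf has $V\ge(1-q)\kappa I\ge\frac\kappa2I$. Convolve \eqref{invariant}, for $k=N$, with $\Nor(2\beta I-T_N)$. We get \eqref{decomp} with
\[
\nu=\sum_{\text{good}}\Nor\big(\Sigma+V-\tfrac\kappa2I+2\beta I-T_N\big)*\mu ,
\]
and with $\zeta$ the contribution of the bad leaves. The bounds on $\nu$ and $\zeta$ follow from \eqref{good leaves} and \eqref{bad leaves}, because $qL$ is an absolute multiple of $\kappa^2m/(Hn)$. Taking Fourier transforms gives \eqref{decomp fourier}.
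\end{proof}

The construction is explicit, and $\nu$ depends measurably on $(v_1,\dots,v_N)$. We may therefore apply it conditionally to random vectors $v_k$.

\section{Littlewood--Offord estimates by Gaussian comparison} \label{sec lo}

Let $X$ be as in \eqref{def x}. Let $\delta'$ be an independent copy of $\delta$, and put $Z=|\delta-\delta'|$. Throughout this section we assume that $b\in(0,1)$, $B\ge1$, and
\begin{align} \label{assumptions}
\E\min(Z^2,1)\ge b, \qquad \p(Z>B)\le\frac b3, \qquad |A\theta|_2\ge|\theta|_2\quad\text{for all }\theta\in\R^n .
\end{align}
The first condition is the one used in \cite{Eli13}, and it follows from $\sup_y\p(|\delta-y|\le1)\le1-b$. The second holds for every law once $B$ is large enough. Recall that $\Gamma=\sum_kg_ka_k$, so that $\phi_\Gamma(\theta)=e^{-|A\theta|_2^2/2}$.

\begin{thm} \label{thm lo}
Assume \eqref{assumptions}. Let $\alpha>0$, $\gamma\in(0,1)$, $D=\LCD_{\alpha,\gamma}(A)$ and $R=\min(\alpha,D)$. Then for every quasi-norm with unit ball $K$, every $x\in\R^n$ and every $t\ge\sqrt n/D$,
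\[
\p\big(\|X-x\|\le t\big)\le\frac{\Theta}{\gamma_n(K)}\left(\p\Big(\|\Gamma\|\le\frac{500\,C_K^6\,t}{\gamma\sqrt b}\Big)+\min(1,|K|)\,e^{-b\alpha^2}\right),
\]
where
\[
\Theta=12\,(2C_K)^{7n\exp(-cR^2/n)} .
\]
In particular, $\Theta\le13$ if $R^2\ge C_0n\log(2n)$. The constants $c>0$ and $C_0\ge4$ depend only on $b$, $\gamma$, $B$ and $C_K$.
\end{thm}

We first prove an Esseen type inequality in which the exponential loss affects only the error terms. It requires a test function and a smoothing vector.

\begin{lem}[A test function] \label{lem test}
Let $S$ be a dilate of $K$, and let $F=|S|^{-1}\one_{\Lambda S}*\one_S$. Then $F$ is even and continuous, $\one_S\le F\le\one_{\Lambda^2S}$, and $\int F=|\Lambda S|$. For every random vector $Y$ with $\phi_Y\ge0$,
\begin{align} \label{test bound}
(2\pi)^{-n}\int_{\R^n}|\hat F|\,\phi_Y\le\Lambda^n\,\p\big(Y\in\Lambda^2S\big).
\end{align}
In particular, $(2\pi)^{-n}\int|\hat F|\le\Lambda^n$.
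\end{lem}

\begin{proof}
The bounds on $F$ follow from $S=-S$ and $S+S\subseteq\Lambda S$. Put
\[
F_1=\frac{\one_{\Lambda S}*\one_{\Lambda S}+\one_S*\one_S}{2|S|}\le\Lambda^n\one_{\Lambda^2S}.
\]
The Fourier transforms of $\one_S$ and $\one_{\Lambda S}$ are real and square integrable, so $|\hat F|\le\hat F_1\in L_1$. By Fourier inversion, the left side of \eqref{test bound} is at most $\E F_1(Y)$. The last assertion is the case $Y=0$.
\end{proof}

The factor $1/\gamma_n(K)$ arises from smoothing, as in \cite{FGG16}. We use a band-limited substitute for the Gaussian vector used there.

\begin{lem}[A smoothing vector] \label{lem smooth}
There is a random vector $W$ such that $\phi_W(\theta)=0$ for $|\theta|_2>2\pi\sqrt n$, and $\p(W\in K)\ge\gamma_n(K)/6$.
\end{lem}

\begin{proof}
Consider the functions
\[
h(y)=e^{-|y|_2^2/4}=\E\cos\big\langle y,G/\sqrt2\big\rangle, \qquad h_0(y)=\E\Big[\cos\big\langle y,G/\sqrt2\big\rangle\,\one_{\{|G|_2\le\pi\sqrt{2n}\}}\Big].
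\]
By Plancherel's theorem, $\int h_0^2\le\int h^2$. Let $W$ have density $h_0^2/\int h_0^2$. The spectrum of $h_0$ lies in the ball of radius $\pi\sqrt n$, which gives the first property.

Since $\E e^{|G|_2^2/4}=2^{n/2}$, we have $|h-h_0|\le2^{n/2}e^{-\pi^2n/2}\le e^{-n}/2$. Thus $h_0\ge h/2$ on $\{|y|_2\le2\sqrt n\}$, and on this ball the density of $W$ is at least a quarter of that of $G$. Given the direction of $G$, the events $\{G\in K\}$ and $\{|G|_2\le2\sqrt n\}$ are nested, and the second has probability at least $3/4$. Hence $\p(W\in K)\ge\frac3{16}\gamma_n(K)$.
\end{proof}

We also need a form of Anderson's inequality. If $S$ is a dilate of $K$, then $\frac12(y+S)+\frac12(-y+S)\subseteq C_KS$. By symmetry and log-concavity, every centered Gaussian vector $G'$ therefore satisfies
\begin{align} \label{anderson}
\p(G'\in y+S)\le\p(G'\in C_KS), \qquad y\in\R^n .
\end{align}

\begin{prp}[Esseen inequality with a Gaussian main term] \label{prop esseen}
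Let $Y$ be a random vector and $\nu$ a finite signed measure. Let $\sigma,u>0$ and $\psi=\phi_{\sigma\Gamma}$. Suppose that for some $\eta\ge0$, $p_j\ge0$ and $\lambda_j\in(0,1]$,
\[
\big|\phi_Y(\theta)-\psi(\theta)\hat\nu(\theta)\big|\le\sum_jp_j\,\psi(\lambda_j\theta)+\eta \qquad\text{whenever } |\theta|_2\le\frac{2\pi\sqrt n}u .
\]
Then for every $x\in\R^n$,
\begin{multline*}
\frac{\gamma_n(K)}6\,\p\big(\|Y-x\|\le u\big)\\
\le\Big(\|\nu\|_\TV+\sum_jp_j(\Lambda/\lambda_j)^n\Big)\,\p\big(\|\sigma\Gamma\|\le\Lambda^4u\big)+(5\Lambda^2)^n\min(1,|K|)\,\eta .
\end{multline*}
\end{prp}

\begin{proof}
Take $F$ from Lemma \ref{lem test} with $S=\Lambda uK$, and take $W$ from Lemma \ref{lem smooth}, independent of everything else. The left side is at most
\[
\E F(Y+uW-x)=(2\pi)^{-n}\int\hat F(\theta)e^{-i\langle\theta,x\rangle}\phi_W(u\theta)\phi_Y(\theta)\,d\theta .
\]
If $\phi_Y$ is replaced by $\psi\hat\nu$, this expression becomes $\int\E F(\sigma\Gamma+uW+y-x)\,d\nu(y)$. By \eqref{anderson}, that is at most $\|\nu\|_\TV\,\p(\|\sigma\Gamma\|\le\Lambda^4u)$.

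To bound the error made in this replacement, note that the integrand vanishes for $|\theta|_2>2\pi\sqrt n/u$. The density of $\lambda_j\sigma\Gamma$ is at most $\lambda_j^{-n}$ times that of $\sigma\Gamma$. So by \eqref{test bound},
\[
(2\pi)^{-n}\int|\hat F(\theta)|\,\psi(\lambda_j\theta)\,d\theta\le(\Lambda/\lambda_j)^n\,\p\big(\|\sigma\Gamma\|\le\Lambda^3u\big).
\]
Finally, $|\hat F|\le|\Lambda^2uK|$, and the Euclidean ball of radius $\sqrt n$ has volume at most $5^n$. Hence
\[
(2\pi)^{-n}\int_{|\theta|_2\le2\pi\sqrt n/u}|\hat F|\le\min\big(\Lambda^n,(5\Lambda^2)^n|K|\big)\le(5\Lambda^2)^n\min(1,|K|). \qedhere
\]
\end{proof}

Next we choose a scale $r$ for the coefficients. The values of $Z$ below $r$ will make $\phi_X$ small at high frequencies, while the Gaussian component will have size proportional to $r$. Let $r$ be the least number in $[1,\infty)$ such that
\begin{align} \label{def r}
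\E\min(Z^2,1)\one_{\{Z\le r\}}\ge b/3 .
\end{align}
By \eqref{assumptions}, $\E\min(Z^2,1)\one_{\{Z\le B\}}\ge2b/3$, so $r\le B$. If $r>1$, minimality gives
\begin{align} \label{upper mass}
\p(r\le Z\le B)\ge b/3 .
\end{align}
Whether $r=1$ or $r>1$, we conclude that
\begin{align} \label{def xi}
\xi=\min(Z^2/r^2,1)\one_{\{Z\le B\}} \qquad\text{satisfies}\qquad \E\xi\ge b/3 .
\end{align}

The Diophantine condition is used in the next two lemmas. The first is the usual symmetrization estimate of \cite{Ess68, FS07, RV09}.

\begin{lem}[Decay of the characteristic function] \label{lem decay}
If $|\theta|_2\le2\pi D/r$, then
\begin{align} \label{decay}
|\phi_X(\theta)|\le e^{-b\gamma^2|A\theta|_2^2/30}+e^{-4b\alpha^2/3}.
\end{align}
\end{lem}

\begin{proof}
We have $|\phi_\delta(s)|^2=\E\cos(sZ)$, $|y|\le e^{-(1-y^2)/2}$, and $1-\cos(2\pi y)\ge8\,d_2(y,\Z)^2$. Consequently,
\begin{align} \label{symmetrization}
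|\phi_X(\theta)|\le\exp\Big(-\frac12\E\sum_k\big(1-\cos(Z\langle a_k,\theta\rangle)\big)\Big)\le\exp\Big(-4\,\E\,d_2\Big(\frac{ZA\theta}{2\pi},\Z^N\Big)^2\Big).
\end{align}
On the event $Z\le r$ we have $|Z\theta/2\pi|_2\le D$. By \eqref{def lcd} and continuity, on this event
\[
d_2\Big(\frac{ZA\theta}{2\pi},\Z^N\Big)^2\ge\min(Z^2,1)\,\min\Big(\frac{\gamma^2|A\theta|_2^2}{4\pi^2},\alpha^2\Big).
\]
Now apply \eqref{def r} and $3\pi^2<30$.
\end{proof}

Let $\delta_1',\dots,\delta_N'$ be further independent copies of $\delta$, and put
\[
Z_k=|\delta_k-\delta_k'|, \qquad M=(A^TA)^{1/2}, \qquad v_k=\frac{Z_k}B\one_{\{Z_k\le B\}}M^{-1}a_k .
\]

\begin{lem}[Spanning] \label{lem span}
Let $m=b\gamma^2R^2/12$ and $\kappa=b\gamma^2r^2/(48B^2)$. The vectors $v_k$ are $(m,\kappa)$-spanning with probability at least $1-\big(21/(\gamma\sqrt b)\big)^ne^{-m/2}$.
\end{lem}

\begin{proof}
Put $u_k=M^{-1}a_k$. Then $\sum_ku_ku_k^T=I$, which gives the first condition in \eqref{def span}. Define $\xi_k$ from $Z_k$ as in \eqref{def xi}.

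Fix a unit vector $y$, and let $\theta=RM^{-1}y$. Then $|\theta|_2\le R\le D$, $|A\theta|_2=R$ and $\gamma R\le\alpha$. Hence the numbers $w_k=\min(R^2\langle u_k,y\rangle^2,1)$ satisfy
\[
\sum_kw_k\ge d_2(A\theta,\Z^N)^2\ge\gamma^2R^2 .
\]
The variables $\xi_kw_k$ are independent and lie in $[0,1]$, and their sum has mean at least $4m$. By Chernoff's inequality, the sum is at least $2m$ with probability at least $1-e^{-m/2}$. In that case, for every $J$ with at most $m$ elements,
\begin{align} \label{one direction}
\sum_{k\notin J}\xi_k\langle u_k,y\rangle^2\ge\frac m{R^2}=\frac{b\gamma^2}{12}.
\end{align}

Take a union bound over a $\gamma\sqrt{b/48}$-net of the sphere with at most $(21/(\gamma\sqrt b))^n$ points. The square root of the left side of \eqref{one direction} is $1$-Lipschitz in $y$. Thus, with the stated probability, $\sum_{k\notin J}\xi_ku_ku_k^T\ge(b\gamma^2/48)I$ for all such $J$. It remains to note that $v_kv_k^T\ge(r/B)^2\xi_ku_ku_k^T$.
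\end{proof}

\begin{proof}[Proof of Theorem \ref{thm lo}]
Put $H=4B^2\log(4eB\Lambda)$ and $\eta=e^{-4b\alpha^2/3}$, and take $m,\kappa$ from Lemma \ref{lem span}. Note that $\kappa\ge b\gamma^2/(48B^2)$. We can therefore choose $C_1=C_1(b,\gamma,B,C_K)$ so that $R^2\ge C_1n$ implies
\begin{align} \label{large R}
m\ge CH^2\kappa^{-4}n, \qquad \Big(\frac{21}{\gamma\sqrt b}\Big)^ne^{-m/2}\le e^{-Hn}, \qquad (5\Lambda^2)^n\eta\le e^{-b\alpha^2},
\end{align}
where $C$ is the constant of Theorem \ref{thm comp}. Denote by $Q$ the sum of the two terms in parentheses in the statement.

\smallskip
\noindent{\bf Case 1: $R^2\ge C_1n$.}
The variable $\frac12(\delta_k+\delta_k')+\frac12\varepsilon_kZ_k$ has the law of $\delta$. So $X$ has the law of
\[
\frac B2M\sum_k\varepsilon_kv_k+X_0, \qquad X_0=\frac12\sum_k\big(\delta_k+\delta_k'+\varepsilon_kZ_k\one_{\{Z_k>B\}}\big)a_k .
\]
Conditionally on all the $\delta_k$ and $\delta_k'$, these two terms are independent. Put
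\[
\sigma^2=\frac{\kappa B^2}{16}=\frac{b\gamma^2r^2}{768}, \qquad \psi(\theta)=\phi_{\sigma\Gamma}(\theta)=\exp\Big(-\frac\kappa8\Big|\frac B2M\theta\Big|_2^2\Big).
\]

On the event of Lemma \ref{lem span}, apply Theorem \ref{thm comp}. Push the resulting measure forward by $\frac B2M$, and convolve it with the conditional law of $X_0$. Off this event, take the zero measure. Let $\nu$ be the expectation of this random signed measure. Then, with $c_1=c_1(b,\gamma,B,C_K)>0$,
\begin{align} \label{nu bound}
\|\nu\|_\TV\le\exp\big(ne^{-c_1R^2/n}\big)\le e^n .
\end{align}
By \eqref{decomp fourier} and \eqref{large R}, the difference $\Delta=\phi_X-\psi\hat\nu$ satisfies
\begin{align} \label{low freq}
|\Delta|\le e^{-Hn}\psi^{-1}+e^{-Hn}\le2e^{-Hn}\psi^{-1}.
\end{align}
This bound is useful at low frequencies. For the remaining ones we use Lemma \ref{lem decay}. Since $r\le B$, the first term in \eqref{decay} is at most $\psi^{1/B^2}$. With \eqref{nu bound}, we get for $|\theta|_2\le2\pi D/r$,
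\begin{align} \label{high freq}
|\Delta|\le|\phi_X|+e^n\psi\le2e^n\psi^{1/B^2}+\eta .
\end{align}

Both \eqref{low freq} and \eqref{high freq} bound $(|\Delta|-\eta)_+$. Take the geometric mean of the two bounds, with weights $w=1/(4B^2)$ and $1-w$. The resulting exponent of $\psi$ is $-w+4w(1-w)\ge w$. Therefore, for $|\theta|_2\le2\pi D/r$,
\begin{align} \label{interpolated}
|\Delta(\theta)|\le2e^{n-Hwn}\psi(\theta)^w+\eta=2(4B\Lambda)^{-n}\,\psi\Big(\frac\theta{2B}\Big)+\eta .
\end{align}

Since $t\ge\sqrt n/D$, Proposition \ref{prop esseen} applies with $u=rt$, $p_0=2(4B\Lambda)^{-n}$ and $\lambda_0=1/(2B)$. Here $p_0(\Lambda/\lambda_0)^n\le1$. The scale $r$ cancels in the radius:
\[
\frac{\Lambda^4u}\sigma=\frac{16\sqrt{768}\,C_K^4\,t}{\gamma\sqrt b}\le\frac{500\,C_K^6\,t}{\gamma\sqrt b}.
\]
Using $t\le u$, \eqref{large R} and \eqref{nu bound}, we conclude that
\begin{align} \label{case 1}
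\gamma_n(K)\,\p\big(\|X-x\|\le t\big)\le6\big(\|\nu\|_\TV+1\big)Q\le12\exp\big(ne^{-c_1R^2/n}\big)Q .
\end{align}

\smallskip
\noindent{\bf Case 2: $R^2<C_1n$.}
Here an exponential loss is allowed. We find a random vector $Y$ and a point $x'$ such that $\phi_Y$ obeys the bound \eqref{decay} for all $|\theta|_2\le2\pi D$, and
\begin{align} \label{reduction}
\p\big(\|X-x\|\le t\big)\le\Lambda^n\,\p\big(\|Y-x'\|\le\Lambda^2t\big).
\end{align}
If $r=1$, take $Y=X$ and $x'=x$. If $r>1$, we pass to a compound Poisson vector, as in \cite{Eli13}. Let $x'=0$ and
\[
\phi_Y(\theta)=\exp\Big(-\frac b6\sum_k\big(1-\cos\langle a_k,\theta\rangle\big)\Big)\le\exp\Big(-\frac{4b}3\,d_2\Big(\frac{A\theta}{2\pi},\Z^N\Big)^2\Big).
\]
The required decay follows from \eqref{def lcd}. By \eqref{upper mass}, \eqref{symmetrization} and Jensen's inequality,
\[
|\phi_X(\theta)|\le\E\big[\phi_Y(Z\theta)\,\big|\,Z>1\big].
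\]
Lemma \ref{lem test} with $S=tK$ now gives
\[
\p\big(\|X-x\|\le t\big)\le(2\pi)^{-n}\int|\hat F|\,|\phi_X|\le\Lambda^n\sup_{z>1}\p\big(\|zY\|\le\Lambda^2t\big),
\]
which implies \eqref{reduction}.

Apply Proposition \ref{prop esseen} to $Y$, with $\nu=0$, $\sigma=\gamma\sqrt b/4$, $u=\Lambda^2t$ and $p_0=\lambda_0=1$. Then $\Lambda^4u/\sigma=256\,C_K^6t/(\gamma\sqrt b)$. Since $\Lambda\ge2$, we get
\begin{align} \label{case 2}
\gamma_n(K)\,\p\big(\|X-x\|\le t\big)\le6(5\Lambda^3)^nQ\le6\Lambda^{6n}Q .
\end{align}

Finally, let $c=\min(c_1,1/(7C_1))$. In Case 2 we have $7e^{-cR^2/n}\ge6$. Thus the right sides of \eqref{case 1} and \eqref{case 2} are at most $\Theta Q$ in their respective cases.
\end{proof}

\subsection{Sharpness and consequences} \label{sec cons}

\noindent{\bf The Gaussian term.}
Let $b\le2/3$, and let $\delta$ take the values $1,-1,0$ with probabilities $b/2,\,b/2,\,1-b$. Let $A$ consist of $j$ copies of $j^{-1/2}I$, stacked vertically. Then \eqref{assumptions} holds with $B=2$, and $\Gamma$ is a standard Gaussian vector.

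For $|\theta|_2\le\sqrt j/2$, the origin is a nearest integer point to $A\theta$. So with $\gamma=1/2$ and $\alpha=\sqrt j$, we have $R\ge\sqrt j/2$. For any fixed $K$ and $t$, Theorem \ref{thm lo} therefore applies with $\Theta\le13$ once $j$ is large, and its additive term tends to zero. On the other hand, the central limit theorem gives
\[
\lim_{j\to\infty}\p\big(\|X\|\le t\big)=\p\big(\|\Gamma\|\le t/\sqrt b\big).
\]
Thus, for every quasi-norm and every radius, the Gaussian term is attained up to a factor in the radius that depends only on $C_K$. The denominator $\gamma_n(K)$ plays no role here, since $K$ can be rescaled so that $\gamma_n(K)\ge1/2$.

\smallskip
\noindent{\bf Norms.}
Theorem \ref{thm lo} transfers any Gaussian small ball estimate to $X$. We give two examples.

\begin{cor} \label{cor norms}
Assume \eqref{assumptions} and $R^2\ge C_0n\log(2n)$, where $C_0$ is the constant of Theorem \ref{thm lo} for $C_K=1$. Let $x\in\R^n$.

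\smallskip
\noindent{\rm(i)} If $K$ is convex with $\gamma_n(K)=1/2$ and inradius $\omega$, then for $t\ge\sqrt n/D$,
\[
\p\big(\|X-x\|\le t\big)\le26\left(\Big(\frac{Ct}{\gamma\sqrt b}\Big)^{\omega^2/4}+e^{-b\alpha^2}\right).
\]
{\rm(ii)} For every $u\ge1$,
\[
\p\big(|X-x|_\infty\le u\big)\le26\left(\exp\Big(-ne^{-Cu^2/(\gamma^2b)}\Big)+e^{-b\alpha^2}\right).
\]
\end{cor}

\begin{proof}
Since $A^TA\ge I$, the vector $\Gamma$ has the law of $G$ plus an independent vector. By \eqref{anderson}, $\p(\|\Gamma\|\le s)\le\gamma_n(sK)$ for convex $K$. Part (i) follows from \eqref{lat ole}; the bound is trivial when $500t>\gamma\sqrt b$.

For (ii), take $K=[-a,a]^n$ with $a=\sqrt{2\log(4n)}$, and $t=u/a$. Then $\gamma_n(K)\ge1/2$, and $t\ge\sqrt n/D$ because $C_0\ge4$. Now use
\[
\gamma_n([-s,s]^n)\le\exp\big(-n\,\p(|g_1|>s)\big)\le\exp\big(-ne^{-2s^2}\big), \qquad s\ge1. \qedhere
\]
\end{proof}

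\noindent{\bf The logarithmic denominator.}
Under the Diophantine condition of \cite{RV16}, the comparison holds with no additive term.

\begin{thm} \label{thm log}
Assume \eqref{assumptions}. Let $\alpha^2\ge C_2n\log(2n)$, where $C_2=C_2(b,B,C_K)$ is large enough, and let $D'\ge6\alpha$. Suppose that
\[
d_2(A\theta,\Z^N)\ge\alpha\sqrt{\log_+\big(|A\theta|_2/\alpha\big)} \qquad\text{whenever } |\theta|_2\le D'.
\]
Then for all $x\in\R^n$ and $t\ge\sqrt n/D'$,
\[
\p\big(\|X-x\|\le t\big)\le\frac{20}{\gamma_n(K)}\,\p\Big(\|\Gamma\|\le\frac{3000\,C_K^6\,t}{\sqrt b}\Big).
\]
\end{thm}

\begin{proof}
If $0<|A\theta|_2<3\alpha$, choose an integer $j$ with $3\alpha\le j|A\theta|_2\le6\alpha$. Then $|j\theta|_2\le D'$, so
\[
j\,d_2(A\theta,\Z^N)\ge d_2(jA\theta,\Z^N)\ge\alpha ,
\]
and hence $d_2(A\theta,\Z^N)\ge|A\theta|_2/6$. It follows that for all $|\theta|_2\le D'$,
\[
d_2(A\theta,\Z^N)^2\ge\Phi(|A\theta|_2), \qquad \Phi(s)=\min\Big(\frac{s^2}{36},\ \alpha^2\max\Big(1,\log\frac s\alpha\Big)\Big).
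\]
In particular, with $\gamma=1/6$ we have $D\ge D'$ and $R=\alpha$.

The function $\Phi$ is nondecreasing and $\Phi(s)/s^2$ is nonincreasing, so $\Phi(Zs)\ge\min(Z^2,1)\Phi(s)$. The proof of Lemma \ref{lem decay} then shows that for $|\theta|_2\le2\pi D'/r$, the second term in \eqref{decay} may be replaced by
\[
\eta(\theta)=\exp\Big(-b\alpha^2\max\Big(1,\log\frac{|A\theta|_2}{2\pi\alpha}\Big)\Big).
\]
For large $C_2$ we are in Case 1 of the proof of Theorem \ref{thm lo}, and we keep its notation. The derivation of \eqref{interpolated} is pointwise, so that inequality holds for $|\theta|_2\le2\pi D'/r$ with $\eta(\theta)$ in place of $\eta$.

For $j\ge1$, put $p_j=2e^{-jb\alpha^2}$ and $\lambda_j=(2\pi e^{j+1}\alpha B)^{-1}$. Given $\theta$, let $j$ be the integer part of the maximum in the definition of $\eta(\theta)$. Since $\sigma\le B$, we have $\psi(\lambda_j\theta)\ge e^{-1/2}\ge1/2$ for this $j$. Thus
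\[
\eta(\theta)\le\sum_{j\ge1}p_j\,\psi(\lambda_j\theta).
\]
If $C_2$ is large enough, then $\sum_{j\ge1}p_j(\Lambda/\lambda_j)^n\le1$, and $\|\nu\|_\TV\le4/3$ by \eqref{nu bound}. Apply Proposition \ref{prop esseen} with $u=rt$, with the pairs $(p_j,\lambda_j)_{j\ge0}$, and with no constant error term. The resulting factor is at most $6(4/3+1+1)=20$.
\end{proof}

\end{document}
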